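# Choosing an estimator of a functional mean without splitting the sample: a threshold under unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent noisy trajectories of a stochastic process at $m$ time points and are given $L$ arbitrary estimators of its mean. Cross-validation competes with the best of these estimators fitted to part of the sample. We ask whether one can compete with the best of them fitted to all $n$ curves. For Gaussian curves with unknown covariance, the answer changes at $n=m$. We consider oracle inequalities in probability in the empirical $L_2$ norm, relative to a high quantile of the best error, uniformly over covariance matrices of bounded operator norm. Relative to the worst-case error of the average curve, the optimal remainder has order $\sqrt{(1-n/m)_+}$, up to an additive term of order $m^{-1/4}\sqrt{\log L}$. The upper bound is attained by an explicit procedure with leading constant one, which runs each estimator once and does not estimate the covariance. The lower bound holds in every norm. It uses nearly singular covariances and only two estimators, one of which is almost exact. When $n$ is much larger than $m$, we also prove an oracle inequality in every norm, by a non-constructive argument. Without the Gaussian assumption, a remainder as large as the error of the average curve is unavoidable for all $m$ and all $n\ge4$.

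## 1. Introduction

This paper concerns the choice among estimators of the mean of a stochastic process. Let $X_1,\dots,X_n$ be independent copies of a process with mean $f$ and covariance function $\Gamma$. The data are
$$Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1}$$
where the errors $\varepsilon_{ij}$ are independent $N(0,\sigma_\varepsilon^2)$ variables, independent of the curves. All of $f$, $\Gamma$ and $\sigma_\varepsilon$ are unknown.

Bunea, Wegkamp and Ivanescu (2009) estimate $f$, under moment assumptions only, by thresholding in an orthonormal basis. To choose the basis, they fit the candidates to half of the curves and validate them on the other half. Their Theorem 4 therefore compares the result with the best candidate fitted to half of the sample. A statistician who was told the best candidate would fit it to the whole sample. Can we do as well as that statistician, for any list of candidates and without knowing $\Gamma$?

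The aggregation literature treats two other situations. In the first, the candidates are independent of the data used to compare them [see Nemirovski (2000), Wegkamp (2003), Bunea, Tsybakov and Wegkamp (2007) and, for $L_p$ losses, Goldenshluger (2009)]. In the second, the same data serve both purposes, but the candidates have a special form. They are projections in Leung and Barron (2006), affine maps in Dalalyan and Salmon (2012), Dai et al. (2014), Bellec (2018) and Peng (2026), and Lipschitz maps in Bellec and Zhang (2021). Bellec (2018) asks whether dependence on the data raises the price of aggregation, and shows that it does not for affine candidates of bounded operator norm. Baraud, Giraud and Huet (2014) allow arbitrary candidates under white noise of unknown level, but their remainder involves the dimensions of linear spaces that approximate the candidates. None of these results covers arbitrary candidates together with an unrestricted unknown covariance.

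We find that an unknown covariance creates a threshold in the number of curves.

1. For Gaussian curves with $n\ge m$, an explicit rule competes in $L_2$ with any list of full-sample estimators. In the worst case over covariances of bounded operator norm, its remainder is negligible compared with the error of the average curve, provided that $\log L=o(\sqrt m)$.
2. For Gaussian curves with $n<m$, a fraction of order $\sqrt{1-n/m}$ of that error must be paid, and the same rule attains this order. If $m\ge2n$, there are two estimators such that knowing one of them to be almost exact does not improve the worst-case rate of the average curve.
3. For processes of unknown law, the second phenomenon occurs however many curves are available.

The upper bounds hold in probability, and compare with a quantile of the best error at a higher confidence level. The lower bounds hold however high that level is.

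Our procedure builds on two known ideas. Adding and subtracting independent noise, to obtain two independent observations from one, is the cloning device of Nemirovski (2000); Dharamshi et al. (2024) study such decompositions when the covariance is unknown. The comparison of Wishart laws with neighbouring degrees of freedom is used by Axelrod et al. (2024), who show that a Gaussian sample with unknown covariance can be artificially enlarged when $n$ is a large multiple of $m$. The construction below works for all $n\ge2$ and $m$ and identifies what is lost when $n<m$. Our main lower bound shows that this loss is shared by every method.

The paper is organized as follows. Section 2.2 describes the procedure and Section 2.3 gives the oracle inequalities. Section 2.4 contains the Gaussian lower bound and the resulting threshold. Section 2.5 treats processes of unknown law. The proofs are in the Appendix.

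## 2. Methodology

### 2.1. Preliminaries

We identify a function with the vector of its values at $t_1,\dots,t_m$, and $\Gamma$ with an $m\times m$ matrix. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and
$$\|g\|_{m,2}=|g|/\sqrt m,\qquad \|g\|_{m,\infty}=\max_j|g(t_j)|.$$
In the *Gaussian model*, the observed curves $Y_1,\dots,Y_n$, $n\ge2$, are independent $N(f,\Sigma)$ vectors. Here $\Sigma=\Gamma+\sigma_\varepsilon^2I$ is an arbitrary positive definite matrix, with largest eigenvalue $\lambda(\Sigma)$.

For a norm $\|\cdot\|$ on $\mathbb R^m$ and a standard Gaussian vector $G$, put
$$w(\Sigma)=\mathbb E\|\Sigma^{1/2}G\|,\qquad s(\Sigma)=\max_{|x|\le1}\|\Sigma^{1/2}x\|.$$
The average curve $\bar Y$ has expected error $w(\Sigma)/\sqrt n$.

The candidates $g_1,\dots,g_L$ are arbitrary Borel functions of $Y=(Y_1,\dots,Y_n)$ with values in $\mathbb R^m$. Our benchmark is
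$$q_\delta=\min\Big\{r\ge0:\ \mathbb P\big(\min_\ell\|g_\ell(Y)-f\|>r\big)\le\delta\Big\}. \tag{2}$$
It depends on the unknown parameters. It is at most the $(1-\delta)$-quantile of the error of any single candidate, and Markov's inequality gives
$$q_\delta^2\le\delta^{-1}\min_\ell\mathbb E\|g_\ell(Y)-f\|^2. \tag{3}$$
The final estimator $\widehat g$ may be randomized. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

Fix an orthogonal $n\times n$ matrix whose first column has all entries equal to $n^{-1/2}$. Multiplying the $m\times n$ data matrix by it gives a pair $(y,z)$, where $y=\sqrt n\,\bar Y$ and $z$ has $\nu=n-1$ columns. In the Gaussian model, $y\sim N(\theta,\Sigma)$ with $\theta=\sqrt n f$, and the columns of $z$ are independent $N(0,\Sigma)$ vectors, independent of $y$.

### 2.2. Selection from remixed curves

Set
$$M=\max(m,n+1),\qquad k=M-\nu,\qquad d=\min(m,n),\qquad \tau=(2d)^{-1/4}.$$
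Independently of the data, draw $b=\gamma/\chi$, where $\gamma\sim N(0,I_\nu)$ and $\chi^2$ is an independent chi-square variable with $k$ degrees of freedom. Define
$$z^*=z(I+bb^\top)^{-1/2},\qquad y^*=y+\tau z^*b,\qquad V=\frac{y-\tau^{-1}z^*b}{\sqrt n}.$$
Let $Y^*$ be the sample of $n$ curves that corresponds to $(y^*,z^*)$. The estimator is
$$\widehat g=g_{\widehat\ell}(Y^*),\qquad \widehat\ell\in\arg\min_\ell\|V-g_\ell(Y^*)\|_{m,2}. \tag{4}$$

Thus $n$ observed curves are turned into $n$ training curves and one validation curve. Each new curve is an affine combination of the observed ones, with weights that do not depend on the data.

### 2.3. Oracle inequalities

**Theorem 1.** *Consider the Gaussian model and the norm $\|\cdot\|_{m,2}$. Let $0<\alpha<1$ and $\delta=\alpha^2/(11\sqrt n)$. For all candidates and all $f$ and $\Sigma$, the estimator (4) satisfies*
$$\|\widehat g-f\|_{m,2}\le q_\delta+2\sqrt{\Big(1-\frac nm\Big)_+\frac{\operatorname{tr}\Sigma}{mn}}+13\,d^{1/4}\sqrt{\frac{\lambda(\Sigma)\log(6L/\alpha)}{mn}}$$
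*with probability at least $1-\alpha$.*

The mean squared error of $\bar Y$ is $\operatorname{tr}\Sigma/(mn)$. The second term is therefore a multiple $2\sqrt{(1-n/m)_+}$ of the root mean squared error of $\bar Y$. The third term is small compared with that error when $\operatorname{tr}\Sigma/\lambda(\Sigma)$ is much larger than $\sqrt d\log(6L/\alpha)$. For a stationary sequence with summable correlations, $\operatorname{tr}\Sigma/\lambda(\Sigma)$ has order $m$.

With more curves, we can treat any norm and avoid the factor $d^{1/4}$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider the Gaussian model and any norm. Let $0<\alpha<1$, $u=C\log(2L/\alpha)$ and $\delta=e^{-3u}$, and assume $n\ge C(m+u)$. For every list of candidates there is an estimator $\widehat g$ such that, for all $f$ and $\Sigma$,*
$$\|\widehat g-f\|\le C\left\{q_\delta+s(\Sigma)\sqrt{\frac un}+\sqrt{\frac mn}\,\frac{w(\Sigma)}{\sqrt n}\right\}$$
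*with probability at least $1-\alpha$.*

The middle term is the usual remainder for choosing among $L$ fixed vectors. It dominates the last term when $n\ge m\log(2m)$ for the supremum norm, and when $n\ge m^2$ for every norm. Unlike Theorem 1, this is an existence result, obtained from the minimax theorem.

### 2.4. Fewer curves than time points

The next theorem is the main result. It shows that the second term in Theorem 1 cannot be removed by any method.

**Theorem 3.** *Let $m>n\ge2$. Fix any norm and any positive definite matrix $\Sigma_0$. There are two estimators $g_0,g_1$ such that the following holds for every $\eta>0$ and all sufficiently small $\sigma_\varepsilon>0$. For every estimator $\widehat g$, there is a Gaussian process in model (1), with mean $f$ and covariance $\Gamma\preceq\Sigma_0$, for which*
$$\min_{\ell=0,1}\mathbb E\|g_\ell-f\|^2\le\eta\qquad\text{and}\qquad \mathbb P\left(\|\widehat g-f\|\ge c\,\sqrt{1-\frac nm}\ \frac{w(\Sigma_0)}{\sqrt n}\right)\ge\frac14 .$$
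*The constant $c$ is absolute.*

The estimator $\widehat g$ may use the definitions of $g_0$ and $g_1$ and the value of $\sigma_\varepsilon$, and need not be one of the candidates. Since $\eta$ is arbitrary, (3) shows that neither a larger leading constant nor a smaller $\delta$ helps.

In the construction, the noise lies in an unknown subspace taken from one of two algebraic families. Each family has exactly one member that contains the $n-1$ observed contrasts. The two members are far apart, and the data carry only limited information on which is the true one.

To combine Theorems 1 and 3, fix $0<\alpha<1/4$, $L\ge2$ and $\delta=\alpha^2/(11\sqrt n)$. Let $\mathcal P_{n,m,L}$ be the infimum of all $R\ge0$ with this property: for every list of $L$ candidates, some estimator satisfies
$$\mathbb P\big(\|\widehat g-f\|_{m,2}>q_\delta+R\big)\le\alpha\qquad\text{for all } f \text{ and all } 0\prec\Sigma\preceq I$$
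in the Gaussian model. Over this class, the largest root mean squared error of $\bar Y$ is $n^{-1/2}$.

**Corollary 4.** *For all $m\ge1$, $n\ge2$ and $L\ge2$,*
$$c\sqrt{\Big(1-\frac nm\Big)_+}\ \le\ \sqrt n\,\mathcal P_{n,m,L}\ \le\ 2\sqrt{\Big(1-\frac nm\Big)_+}+13\,\frac{\sqrt{\log(6L/\alpha)}}{m^{1/4}}.$$
*In particular, if $m\to\infty$ and $\log L=o(\sqrt m)$, then $\sqrt n\,\mathcal P_{n,m,L}\to0$ if and only if $\liminf n/m\ge1$.*

The upper bound is Theorem 1. The lower bound follows from Theorem 3 with $\Sigma_0=I/2$ and $\sigma_\varepsilon^2\le1/2$, using (3) and letting $\eta\to0$. The two bounds agree up to an absolute factor whenever $m-n\ge\sqrt m\log(6L/\alpha)$. Outside that range we do not determine the exact order of $\mathcal P_{n,m,L}$.

*Remark (one curve matters).* Suppose that the candidates are fitted to $n-1$ curves and validated on the last one. By (A.2) below, the selected candidate is within $2\sqrt{2\lambda(\Sigma)\log(L/\alpha)/m}$ of the best, with probability $1-\alpha$. For $\Sigma\preceq I$ and $m\gg n\log(L/\alpha)$, this is $o(n^{-1/2})$. Allowing the candidates one more curve raises the optimal remainder to order $n^{-1/2}$.

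*Remark (confidence bands).* Take the supremum norm, $\Sigma_0=I$ and $m\ge2n$ in Theorem 3. Let $\mathcal C_\ell$ be the class of Gaussian processes with $\Gamma\preceq I$ on which $g_\ell$ has risk at most $\eta$. On $\mathcal C_\ell$, the band $g_\ell\pm\sqrt{\eta/\alpha}$ has coverage at least $1-\alpha$. On $\mathcal C_0\cup\mathcal C_1$, every band of fixed width with coverage above $3/4$ has width at least $c\sqrt{\log m/n}$. This is the order of the Bonferroni band around $\bar Y$.

*Remark (scope).* The estimators in Theorem 3 are constructed for the purpose, and the covariances are nearly singular. The theorem rules out guarantees for arbitrary lists. It does not rule out guarantees for a particular list, such as the thresholding estimators.

### 2.5. Processes of unknown law

The Gaussian assumption in Theorems 1 and 2 cannot be replaced by moment conditions, even when $n$ is much larger than $m$.

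**Theorem 5.** *Let $m\ge1$, $n\ge4$ and $\eta>0$. There are $\sigma_\varepsilon\in(0,1)$ and two estimators $g_0,g_1$ with the following property. For every estimator $\widehat g$, there is a process in model (1), with $X(t_1),\dots,X(t_m)$ independent and bounded by $2$ in absolute value, for which*
$$\min_{\ell=0,1}\mathbb E\|g_\ell-f\|_{m,2}^2\le\eta\qquad\text{and}\qquad\mathbb P\Big(\|\widehat g-f\|_{m,2}\ge\frac1{5\sqrt n}\Big)\ge\frac1{96}.$$

For these processes $\lambda(\Sigma)\le5$, and the average curve already has error $O(n^{-1/2})$. In the distribution-free setting, a general oracle inequality with a remainder of smaller order must therefore compare with candidates fitted to fewer than $n$ curves.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Write $\lambda=\lambda(\Sigma)$, and let $B=\Sigma^{1/2}[\,I_m\ \ 0\,]$, an $m\times M$ matrix. We may represent the data as $z=BZ$ and $y=\theta+BG$, where $Z\in\mathbb R^{M\times\nu}$ and $G\in\mathbb R^M$ have independent standard normal entries. Put $Z^*=Z(I+bb^\top)^{-1/2}$. Let $P$ be the orthogonal projection onto the common column space of $Z$ and $Z^*$.

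*Step 1: a spare Gaussian vector.* The density of $b$ is proportional to $(1+|b|^2)^{-M/2}$. For fixed $b$,
$$dZ=(1+|b|^2)^{M/2}\,dZ^*,\qquad |Z|^2=|Z^*|^2+|Z^*b|^2 .$$
Hence $(Z^*,b)$ has density proportional to
$$\exp\{-|Z^*|^2/2-|Z^*b|^2/2\}.$$
It follows that $Z^*b\sim N(0,P)$ given $Z^*$. It also follows that the law of $Z^*$ has a density $H_1\propto\det(Z^\top Z)^{-1/2}$ with respect to the law of $Z$.

*Step 2: the training sample.* The determinant of $Z^\top Z$ is a product of independent $\chi_j^2$ variables, $j=k+1,\dots,M$, where $k\ge2$. Let $a_j=\mathbb E\chi_j^{-1}$. The formula for chi moments gives
$$\mathbb E\chi_j^{-2}=\frac1{j-2}=a_ja_{j-1}\quad(j\ge3),\qquad a_2^2=\frac\pi2.$$
Thus $a_k^2\le\pi/k$. Jensen's inequality gives $a_M^2\ge1/M$, so
$$\mathbb EH_1^2=\prod_{j=k+1}^M\frac{a_{j-1}}{a_j}=\frac{a_k}{a_M}\le\sqrt{\frac{\pi M}k}\le\sqrt{\pi n}.$$

Given $Z^*$, the vector $\Sigma^{-1/2}(y^*-\theta)$ has law $N(0,I_m+\tau^2P_{11})$, where $P_{11}$ is the upper left $m\times m$ block of $P$. At most $d$ of the eigenvalues $\mu_j$ of $P_{11}$ are nonzero, and all lie in $[0,1]$. The likelihood ratio of this law to $N(0,I_m)$ therefore has second moment
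$$\prod_j(1-\tau^4\mu_j^2)^{-1/2}\le(1-d\tau^4)^{-1/2}=\sqrt2 .$$
By the Cauchy–Schwarz inequality, every Borel set $\mathcal A$ satisfies
$$\mathbb P(Y^*\in\mathcal A)^2\le\sqrt{2\pi n}\ \mathbb P(Y\in\mathcal A).$$
With our choice of $\delta$, this yields
$$\mathbb P\big(\min_\ell\|g_\ell(Y^*)-f\|_{m,2}>q_\delta\big)\le\alpha/2. \tag{A.1}$$

*Step 3: the validation curve.* Let $v=\sqrt nV$. Then $v-\theta=R+\zeta$, where
$$R=B(I-P)G,\qquad \zeta=B(PG-\tau^{-1}Z^*b).$$
Given $Z^*$, the three vectors $(I-P)G$, $PG+\tau Z^*b$ and $PG-\tau^{-1}Z^*b$ are jointly Gaussian and uncorrelated. Hence, given $(Z^*,y^*)$, the vector $\zeta$ is centered Gaussian with covariance at most $(1+\tau^{-2})\Sigma$.

Put $h_\ell=\sqrt n\,g_\ell(Y^*)$, and let $\ell_0$ minimize $|h_\ell-\theta|$. Let $e_\ell$ be the unit vector along $h_\ell-h_{\ell_0}$, or zero if this difference vanishes. By (4),
$$|h_{\widehat\ell}-\theta|^2-|h_{\ell_0}-\theta|^2\le2\langle v-\theta,h_{\widehat\ell}-h_{\ell_0}\rangle .$$
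Since $|h_{\widehat\ell}-h_{\ell_0}|\le|h_{\widehat\ell}-\theta|+|h_{\ell_0}-\theta|$, we obtain
$$|h_{\widehat\ell}-\theta|\le|h_{\ell_0}-\theta|+2\max_\ell\langle v-\theta,e_\ell\rangle . \tag{A.2}$$

Set $x=\log(6L/\alpha)$. With probability at least $1-\alpha/6$,
$$\max_\ell\langle\zeta,e_\ell\rangle\le\sqrt{2x\lambda(1+\sqrt{2d})}.$$

Next, $(I-P)G=\chi_kU$, with $U$ uniform on the unit sphere of $\mathbb R^M$. By concentration of Lipschitz functions for the Gaussian and spherical measures (Ledoux, 2001), each of the inequalities
$$\chi_k\le\sqrt k+\sqrt{2x},\qquad |BU|\le\sqrt{\frac{\operatorname{tr}\Sigma}M}+\sqrt{\frac{2x\lambda}{M-1}}$$
fails with probability at most $e^{-x}\le\alpha/6$. We also have $|BU|\le\sqrt\lambda$, $k\le M-1$ and $k/M\le(1-n/m)_++2/M$. When both inequalities hold, therefore,
$$|R|\le\sqrt{(1-n/m)_+\operatorname{tr}\Sigma}+\sqrt{2\lambda}+2\sqrt{2x\lambda}.$$
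Insert these bounds and (A.1) into (A.2), and divide by $\sqrt{mn}$. The theorem follows because $x\ge1$ and $2\{3\sqrt2+(2+2\sqrt2)^{1/2}\}<13$. ∎

### A.2. Proof of Theorem 2

We show that, under any prior, two independent draws from the posterior distribution are close. As in Goldenshluger (2009), two vectors are compared through a norming functional of their difference.

*Step 1: reduction to a finite prior.* Index the parameters by $i$, and write $\theta_i,\Sigma_i,s_i,w_i,q_{\delta,i}$ for the corresponding quantities. Put
$$r_i=C_1\big\{\sqrt n\,q_{\delta,i}+s_i\sqrt u+\sqrt{m/n}\;w_i\big\},$$
with $C_1\ge1$ chosen below. For an action $a$, use the loss $\mathbf 1\{\|a-\theta_i\|>200r_i\}$.

We use the following form of the minimax theorem (Strasser, 1985). For a dominated experiment, a compact metric action space and a bounded lower semicontinuous loss, some randomized rule has maximal risk equal to the supremum of the Bayes risks over finitely supported priors. It applies here to the one-point compactification of $\mathbb R^m$, with loss one at infinity. It thus suffices to show that every finitely supported prior has Bayes risk at most $\alpha$.

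Fix such a prior. Let $p_i(x)$ be the prior weight of $i$ times its density at $x=(y,z)$, and let $p=\sum_ip_i$.

*Step 2: typical parameters.* Define
$$\widehat\Sigma=zz^\top/\nu,\qquad H_i=\Sigma_i^{-1/2}\widehat\Sigma\,\Sigma_i^{-1/2}-I,\qquad E_i=\widehat\Sigma\,\Sigma_i^{-1}-I.$$
For $a=1,2$, let
$$K_a(x)=\{i:\ \|H_i\|_{\rm op}\le\tfrac12,\ \|E_i(\theta_i-y)\|\le ar_i\},$$
and let
$$\mathcal G(x)=\{i:\ \min_\ell\|\sqrt n\,g_\ell-\theta_i\|\le r_i\}.$$

Under parameter $i$, the event $i\notin\mathcal G(x)$ has probability at most $\delta$. By the singular value bounds for Gaussian matrices (Davidson and Szarek, 2001), with probability at least $1-2e^{-u}$,
$$\|H_i\|_{\rm op}\le C_2\sqrt{(m+u)/n}\le\tfrac12 .$$
Moreover, $E_i(y-\theta_i)=\Sigma_i^{1/2}H_iG$, with $G$ standard Gaussian and independent of $H_i$. By Anderson's inequality and Gaussian concentration, its norm is at most $\|H_i\|_{\rm op}(w_i+s_i\sqrt{2u})$ with probability at least $1-e^{-u}$. Since $w_i\le s_i\sqrt m$, we can choose $C_1$ so that $i\notin K_1(x)$ has probability at most $3e^{-u}$.

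Put
$$\mathcal B_i=\{k:\ r_k\le r_i,\ \|\theta_k-\theta_i\|\le2r_i\},\qquad b_{i,a}(x)=\sum_{k\in\mathcal B_i\cap K_a(x)}p_k(x).$$
Every set $S\subset\mathcal G(x)$ is covered by at most $L$ sets $\mathcal B_j$ with $j\in S$. Indeed, group the members of $S$ by a nearest candidate, and take a member of largest radius in each group. Consequently, for all $v>0$,
$$\sum\big\{p_j(x):\ j\in\mathcal G(x)\cap K_a(x),\ b_{j,a}(x)\le v\big\}\le Lv. \tag{A.3}$$

Call $i$ *typical at $x$* if $i\in K_1(x)$ and $b_{i,1}(x)\ge e^{-u}p(x)$. By (A.3), the true parameter fails to be typical with probability at most $\delta+(L+3)e^{-u}$.

*Step 3: moving the data.* Call a pair $(i,j)$ *far* if
$$D=\|\theta_i-\theta_j\|>100(r_i+r_j).$$
For a far pair, choose $\xi=\xi_{ij}$ of dual norm one with $\xi^\top(\theta_i-\theta_j)=D$, in such a way that $\xi_{ji}=-\xi_{ij}$. Let $\mathcal X_{ij}$ be the set of $x$ at which $i$ and $j$ are typical and $\xi^\top(\theta_i-y)\ge D/2$. Every $x$ at which both are typical belongs to $\mathcal X_{ij}\cup\mathcal X_{ji}$.

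For $x\in\mathcal X_{ij}$, put
$$y'=y+\frac uD\widehat\Sigma\xi,\qquad x'=(y',z),\qquad \bar y=\frac{y+y'}2,\qquad \beta=\frac uD\,\xi^\top(\theta_i-\bar y).$$
The map $x\mapsto x'$ is injective and preserves Lebesgue measure. Let $\mathcal X'_{ij}$ be its image. Since $\xi^\top\widehat\Sigma\xi\le\frac32s_i^2$ and $us_i^2\le r_i^2$, we have $\beta\ge0.49u$.

For every $k$, direct calculation gives
$$\log\frac{p_k(x')}{p_k(x)}=\beta+\frac uD\,\xi^\top(\theta_k-\theta_i)+\frac uD\,\xi^\top E_k(\theta_k-\bar y). \tag{A.4}$$
Suppose that $r_k\le D/100$. If $\|H_k\|_{\rm op}\le\frac12$, then
$$\|E_k(y'-y)\|=\frac uD\big\|\Sigma_k^{1/2}H_k(I+H_k)\Sigma_k^{1/2}\xi\big\|\le\frac{us_k^2}D\le r_k .$$
For such $k$, membership in $K_1(x)$ therefore implies membership in $K_2(x')$. In turn, membership in $K_2(x')$ implies that the last term of (A.4) is at most $0.03u$ in absolute value.

Thus (A.4) lies within $0.05u$ of $\beta$ on $\mathcal B_i\cap K_2(x')$, and within $0.05u$ of $\beta-u$ on $\mathcal B_j\cap K_2(x')$. As $i$ and $j$ are typical at $x$, both belong to $K_2(x')$, and
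$$e^{\beta-1.05u}\le\frac{b_{i,2}(x')}{p(x)}\le e^{\beta+0.05u},\qquad e^{\beta-2.05u}\le\frac{b_{j,2}(x')}{p(x)}\le e^{\beta-0.95u}. \tag{A.5}$$
It follows that
$$\frac{p_i(x)p_j(x)}{p(x)}\le e^{-\beta+0.15u}\,\frac{p_i(x')p_j(x')}{b_{j,2}(x')}\le e^{-u/3}\,\frac{p_i(x')p_j(x')}{b_{j,2}(x')}. \tag{A.6}$$

*Step 4: summation.* Fix $x'$ and consider the far pairs with $x'\in\mathcal X'_{ij}$.

First fix $i$, and sum over those $j$ that belong to $\mathcal G(x')$. By (A.5),
$$e^{-2.1u}\le b_{j,2}(x')/b_{i,2}(x')\le e^{0.1u}.$$
Cover this range by at most $4u$ intervals whose endpoints have ratio $e$, and apply (A.3) to each. This gives
$$\sum_j\frac{p_j(x')}{b_{j,2}(x')}\le 11Lu. \tag{A.7}$$

Next fix $j$, and let $S=\{k:x'\in\mathcal X'_{kj}\}$. If $S$ is nonempty, choose $i\in S$ with $\theta_i$ farthest from $\theta_j$, and let $x,D,\xi,\beta$ refer to this pair. Every $k\in S$ satisfies $r_k\le D/100$, $k\in K_2(x')$ and
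$$\xi^\top(\theta_k-\theta_i)=\xi^\top(\theta_k-\theta_j)-D\le0.$$
By (A.4) and (A.5),
$$\sum_{k\in S}p_k(x')\le e^{\beta+0.03u}p(x)\le e^{2.1u}\,b_{j,2}(x'). \tag{A.8}$$

Let $i$ be the true parameter and $j$ an independent posterior draw. The triple $(i,j,x)$ has density $p_i(x)p_j(x)/p(x)$. Sum and integrate (A.6), using (A.7) when $j\in\mathcal G(x')$ and (A.8) otherwise. We find
$$\mathbb P\{(i,j)\text{ is far}\}\le2\delta+2(L+3)e^{-u}+2e^{-u/3}\big(11Lu+e^{2.1u}\delta\big)\le C_3Lu\,e^{-u/3}.$$

Finally, take $J=\lceil2/\alpha\rceil$ independent posterior draws, and report $\theta_j$ for a draw with the smallest $r_j$. By exchangeability, the true radius is strictly smaller than all the sampled radii with probability at most $1/(J+1)$. If this does not happen and no draw is far from the truth, the error is at most $200r_i$. The Bayes risk is thus at most $\alpha/2+JC_3Lu\,e^{-u/3}$, which is at most $\alpha$ when $C$ is large enough. ∎

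### A.3. Proof of Theorem 3

After multiplying the data by $\Sigma_0^{-1/2}$ and changing the norm accordingly, we may assume $\Sigma_0=I$. The measurement errors then have covariance $\sigma_\varepsilon^2$ times a fixed matrix. They enter only in Step 5, and until then we take $\sigma_\varepsilon=0$. Put
$$w=w(I),\qquad \Delta=m-\nu\ge2,\qquad N=\lfloor\Delta/2\rfloor,\qquad Q=N\Delta .$$
Let $\mathcal M$ be the space of $N\times m$ matrices with the Frobenius inner product. For $A\in\mathcal M$, let $P_A$ be the orthogonal projection of $\mathbb R^m$ onto the row space of $A$.

We use the following fact twice.

**(F)** *Take $r\le e$ independent standard Gaussian vectors in a subspace $E$ of dimension $e$. Their span is uniform among the $r$-dimensional subspaces of $E$. Given the span, their law depends on $E$ only through $e$.*

This follows from Gram–Schmidt orthogonalization. The orthonormal frame is uniform and independent of the triangular factor, whose law depends only on $r$ and $e$.

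*Step 1: a random Gaussian process.* Let $W$ be a uniform $\nu$-dimensional subspace of $\mathbb R^m$. The space
$$\mathcal V=\{B\in\mathcal M:BW=0\}$$
has dimension $Q$. Given $W$, draw $A$ uniformly from the unit sphere of $\mathcal V$.

Almost surely $A$ has rank $N$. In the polar decomposition $A=(AA^\top)^{1/2}O$, the rows of $O$ form a uniform orthonormal frame in $W^\perp$, and $AA^\top$ is independent of $(O,W)$. Hence, given $A$, the subspace $W$ is uniform in $\ker A$.

Given $(A,W)$, draw $z$ with column space $W$ from the conditional law in (F), with $e=m-N$. Then:

- given $A$, the columns of $z$ are independent $N(0,I-P_A)$ vectors;
- given $z$, the matrix $A$ is uniform on the unit sphere of $\mathcal V$.

Let $y\sim N(0,I_m)$ be independent of $(A,z)$, and put
$$f=P_Ay/\sqrt n,\qquad \Gamma=I-P_A .$$
Given $(A,f)$, we have $y\sim N(\sqrt nf,\Gamma)$, independently of $z$. Thus $(y,z)$ corresponds to $n$ independent $N(f,\Gamma)$ curves.

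*Step 2: the two estimators.* Draw a label $\ell$ uniformly from $\{0,1\}$, independently of the above. Given $(A,\ell)$, and independently of $(y,z)$, draw independent elements of $\mathcal M$ as follows:

- $T_1,\dots,T_{Q-2}$ and $S_\ell$ are standard Gaussian in the hyperplane $A^\perp$;
- $S_{1-\ell}$ is standard Gaussian in $\mathcal M$.

Write $T=(T_1,\dots,T_{Q-2})$ and $\omega=(T,S_0,S_1)$. We will eventually fix $\omega$.

For $a=0,1$, consider the following $Nm-1$ linear equations in $B\in\mathcal M$:
$$Bz=0,\qquad \langle B,T_j\rangle=0\quad(1\le j\le Q-2),\qquad \langle B,S_a\rangle=0. \tag{A.9}$$
If the solutions form a line spanned by a matrix $A_a$ of rank $N$, with $|A_a|=1$, define
$$g_a=P_{A_a}\bar Y.$$
Otherwise put $g_a=0$. The first case is an open condition on $z$, and $g_a$ is continuous in the data wherever it holds.

*Step 3: the label cannot be recovered.* Let
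$$\Pi=\{B\in\mathcal V:\langle B,T_j\rangle=0\text{ for all }j\}.$$
Condition on $(z,A)$. The components of the $T_j$ in $\mathcal V^\perp$ have a law that does not depend on $A$. Independently, their components in $\mathcal V$ are standard Gaussian in $\mathcal V\cap A^\perp$, a space of dimension $Q-1$. By (F), $\Pi$ is uniform among the planes in $\mathcal V$ that contain $A$, and the law of $T$ given $(z,A,\Pi)$ does not depend on $A$.

Consequently, given $z$, the plane $\Pi$ is uniform in $\mathcal V$. Given $(z,T)$, the matrix $A$ is uniform on the unit circle of $\Pi$.

Now condition on $(y,z,T,\ell)$. The components of $S_0$ and $S_1$ orthogonal to $\Pi$ are independent standard Gaussians, independent of their projections onto $\Pi$. The projection of $S_\ell$ is a standard normal multiple of a unit vector in $\Pi$ orthogonal to $A$. The projection of $S_{1-\ell}$ is standard Gaussian in $\Pi$. The two projections thus have independent uniform directions. Independently of these directions, their lengths $\rho_0,\rho_1$ are independent, with
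$$\rho_\ell\sim\chi_1,\qquad \rho_{1-\ell}\sim\chi_2 .$$

This has three consequences.

(i) Almost surely, both $A_0$ and $A_1$ are defined, $A_\ell=\pm A$ and $g_\ell=f$.

(ii) Up to signs, $A_1=A_0\cos\phi+A'\sin\phi$. Here, given $z$, the pair $(A_0,A')$ is a uniform orthonormal pair in $\mathcal V$, and $\phi$ is an independent uniform angle.

(iii) The triple $(\ell,\rho_0,\rho_1)$ is independent of all the remaining components of $(y,z,\omega)$, and hence of $(g_0,g_1)$.

The ratio of the $\chi_2$ density to the $\chi_1$ density is proportional to its argument. By (iii), therefore,
$$\pi_a:=\mathbb P(\ell=a\mid y,z,\omega)=\frac{\rho_{1-a}}{\rho_0+\rho_1}.$$
The best guess of $\ell$ is the index of the smaller length, so
$$\mathbb E\min(\pi_0,\pi_1)=\mathbb P(\chi_1>\chi_2)=1-\mathbb Ee^{-\chi_1^2/2}=1-\frac1{\sqrt2}. \tag{A.10}$$

*Step 4: the two estimates are far apart.* Write $P_a=P_{A_a}$. By (ii),
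$$A_1(P_1-P_0)=A_1(I-P_0)=\sin\phi\;A'(I-P_0),$$
and hence
$$|P_1-P_0|\ge\frac{|\sin\phi|\,|A'(I-P_0)|}{\|A_1\|_{\rm op}} . \tag{A.11}$$
The law of $(P_1-P_0)y$ is rotation invariant in $\mathbb R^m$, so its direction $U$ is uniform on the sphere.

We claim that each of the five variables
$$|\sin\phi|,\qquad |A'(I-P_0)|,\qquad \frac1{\sqrt N\|A_1\|_{\rm op}},\qquad \frac{|(P_1-P_0)y|}{|P_1-P_0|},\qquad \frac{\sqrt m\,\|U\|}{w}$$
exceeds a positive absolute constant with probability at least $0.98$. This is clear for the first. For the others, represent uniform unit vectors as normalized Gaussian vectors, and use Markov's inequality together with the small ball bound
$$\mathbb P\{\psi(G)\le t\,\mathbb E\psi(G)\}\le Ct\qquad(t>0).$$
This bound holds for every nonzero seminorm $\psi$ and standard Gaussian vector $G$ (Latała, 1999). The remaining ingredients, in order, are as follows.

- Given $(z,A_0)$, the matrix $A'$ is uniform on the sphere of a space of dimension $Q-1$. The matrix $A'(I-P_0)$ is its projection onto a subspace of dimension $N(\Delta-N)\ge Q/2$.
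- Given $z$, the matrix $A_1$ is, in suitable coordinates, a normalized standard Gaussian $N\times\Delta$ matrix. Such a Gaussian matrix has expected operator norm at most $2\sqrt\Delta$ and expected Frobenius norm at least $c\sqrt{N\Delta}$.
- The vector $y$ is independent of $(P_0,P_1)$, and $\mathbb E|Ky|\ge c|K|$ for every fixed matrix $K$.
- We have $U=G/|G|$ in law, with $\mathbb E\|G\|=w$ and $\mathbb E|G|\le\sqrt m$.

This proves the claim. Since $N\ge(m-n)/2$, the claim and (A.11) give an absolute constant $c$ such that
$$\mathbb P(\|g_1-g_0\|\ge2R)\ge0.9,\qquad R=c\sqrt{1-\frac nm}\,\frac w{\sqrt n}. \tag{A.12}$$

*Step 5: conclusion.* By (iii), (A.10) and (A.12), the variable
$$\Xi=\min(\pi_0,\pi_1)\,\mathbf 1\{\|g_1-g_0\|\ge2R\}$$
has mean at least $0.9(1-2^{-1/2})>0.26$. Fix a value of $\omega$ for which $\mathbb E(\Xi\mid\omega)>0.26$ and for which (i) holds with conditional probability one. This fixes the estimators $g_0$ and $g_1$.

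Take the conditional law of $(\ell,A,f)$ given $\omega$ as a prior. Since $\omega$ and the data are conditionally independent given $(\ell,A,f)$, the curves are still independent $N(f,\Gamma)$ vectors given the parameter.

If $\|g_1-g_0\|\ge2R$, no vector is at distance less than $R$ from both $g_0$ and $g_1$. As $f=g_\ell$, every randomized estimator satisfies, on average over the prior,
$$\mathbb P(\|\widehat g-f\|\ge R)\ge\mathbb E(\Xi\mid\omega)>0.26 . \tag{A.13}$$
Adding measurement errors is a randomization of the data, so (A.13) holds for every $\sigma_\varepsilon$.

As $\sigma_\varepsilon\to0$, continuity gives $g_\ell\to f$ almost surely. Since $|g_\ell|\le|\bar Y|$, dominated convergence shows that the prior average of $\mathbb E\|g_\ell-f\|^2$ tends to zero. For small $\sigma_\varepsilon$, the parameters at which this risk exceeds $\eta$ therefore have prior mass less than $0.01$. By (A.13), one of the other parameters satisfies $\mathbb P(\|\widehat g-f\|\ge R)\ge1/4$. ∎

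### A.4. Proof of Theorem 5

The construction adapts polynomial secret sharing (Shamir, 1979). Let $p>2n$ be a prime, and let $\chi$ now denote the quadratic character of $\mathbb F_p$, with $\chi(0)=0$. For $\ell=0,1$, let $\mathcal F_\ell$ be the set of polynomials $F(x_1,x_2)$ over $\mathbb F_p$ of total degree at most $n$ with $F(0,0)=\ell$.

*Step 1: the processes.* Given $F$, draw $(a,b)$ uniformly from $\{1,\dots,2n\}\times\mathbb F_p$. Form the symbol consisting of $a$, $b$ and the univariate polynomial $F(a+bx,x)$. The constant term of this polynomial is $F(a,0)$.

Put $\kappa=1/(100\sqrt n)$. Encode the finitely many symbols by distinct real numbers, each within $\kappa$ of the value of $\chi$ at the constant term. This defines a law $\mu_F$ on $[-2,2]$ whose mean is within $\kappa$ of
$$\frac1{2n}\sum_{a=1}^{2n}\chi(F(a,0)).$$
Class $\ell$ consists of the processes whose $m$ coordinates are independent with laws $\mu_{F_1},\dots,\mu_{F_m}$, where all $F_j\in\mathcal F_\ell$.

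*Step 2: the estimators.* Consider one coordinate, with sampled pairs $(a_i,b_i)$, $i\le n$, and put
$$D(x_1,x_2)=\prod_{i=1}^n(x_1-a_i-b_ix_2).$$
Note that $D(0,0)\ne0$. Suppose that the pairs are distinct. If two polynomials in $\mathcal F_\ell$ produce the same symbols, their difference is divisible by each factor of $D$, so it is a constant multiple of $D$. It vanishes at the origin, and is therefore zero.

Let $g_\ell$ round each observation to the nearest code number, solve for $F_j\in\mathcal F_\ell$ in each coordinate, and report the mean of $\mu_{F_j}$. It reports zero if there is no unique solution. A repeated pair occurs in some coordinate with probability at most $mn^2/p$. Choosing first $p$ large and then $\sigma_\varepsilon$ small makes the risk of $g_\ell$ at most $\eta$ throughout class $\ell$.

*Step 3: a coupling.* In each coordinate, independently, draw $F$ uniformly from $\mathcal F_0$, draw the $n$ pairs, and put
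$$F'=F+D/D(0,0).$$
Then $F'$ is uniform on $\mathcal F_1$ and independent of the pairs, and it produces the same symbols as $F$. Use the same measurement errors for both. This couples a random process from each class, with means $f$ and $f'$, so that the two data sets are identical.

In one coordinate, let
$$S=\sum_{a=1}^{2n}\{\chi(F'(a,0))-\chi(F(a,0))\},$$
and condition on the pairs. The terms with $a$ among the $a_i$ vanish. There are $r$ other terms, with $n\le r\le2n$. Each has the form $\chi(x+h)-\chi(x)$, with $h\ne0$ fixed and $x=F(a,0)$ uniform. These terms are four-wise independent, because $F(\cdot,0)$ is uniform among the polynomials of degree at most $n$ that vanish at zero, and $n\ge4$.

The identities $\sum_x\chi(x)=0$ and $\sum_x\chi(x)\chi(x+h)=-1$ show that each term has mean $0$ and variance $2$. Its fourth moment is at most $8$. The conditional second and fourth moments of $S$ are thus $2r$ and at most $8r+12r(r-1)$. Hence
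$$\mathbb ES^2\ge2n,\qquad \mathbb ES^4\le48n^2 .$$

Let $\overline{S^2}$ be the average of $S^2$ over the $m$ coordinates. Its mean is at least $2n$ and its second moment is at most $48n^2$. The Paley–Zygmund inequality gives $\mathbb P(\overline{S^2}\ge n)\ge1/48$. On this event,
$$\|f-f'\|_{m,2}\ge\frac1{2\sqrt n}-2\kappa>\frac2{5\sqrt n},$$
so $\widehat g$ is at distance at least $1/(5\sqrt n)$ from $f$ or from $f'$. For one of the two classes, the average probability of such an error is at least $1/96$. The same is then true for some process in that class. ∎
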